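\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\title{Sharp rates for composite likelihood in logistic regression with crossed random effects and discrete covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\e}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\cplx}{\mathbb{C}}
\newcommand{\tran}{\mathsf{T}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\cx}{\mathcal{X}}
\newcommand{\cb}{\mathcal{B}}
\newcommand{\ck}{\mathcal{K}}
\newcommand{\cm}{\mathcal{M}}
\newcommand{\ci}{\mathcal{I}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\maketitle

\begin{abstract}
Composite likelihood avoids the high dimensional integral in a crossed random effects model by using only $k$ observations at a time. \citet{gho} leave open how to choose those $k$-tuples and how efficient the result can be. We answer this for logistic regression with Gaussian effects, fixed $k$ and covariates that take finitely many values, at all parameter values outside an explicit null set. For any pattern of $N$ observations in an $R\times C$ table, and any tuples and weights, the Godambe information for a regression coefficient is $O(\min(R,C)+L_k)$. Here $L_k$ counts the connected sets of at most $k$ observations that use each of their rows and columns at least twice. In particular, pairs and triples cannot improve on a variance of order $1/\min(R,C)$. For sparse random patterns with IID covariates, $R\asymp N^\rho$ and $C\asymp N^\kappa$, where $\rho,\kappa<1<\rho+\kappa$, we find the exact order of the best variance for a slope at every $k\ge2$. It is $1/N$ if and only if $k\ge2\lceil1/(2-\rho-\kappa)\rceil$, and then conditional likelihoods on cycles attain it. When the sampling is also uniform, the limiting efficiency of the best estimating equation on $k$-tuples tends to one as $k$ grows. The lower bound comes from determining the linear relations among iterated logistic-normal integrals.
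\end{abstract}

\section{Introduction}

Binary responses are often indexed by two factors with many levels each, such as customers and products, or students and test questions. We call the levels of one factor rows and those of the other columns. There are $R$ rows and $C$ columns, and $N$ of the $RC$ cells are observed. The standard model has independent effects $a_i\sim\mathcal N(0,\sigma_A^2)$ and $b_j\sim\mathcal N(0,\sigma_B^2)$, given which the responses are independent with
\begin{align}\label{eq:model}
\Pr(Y_{ij}=1\mid a,b)=F(x_{ij}^\tran\beta+a_i+b_j),\qquad F(s)=\frac{e^s}{1+e^s}.
\end{align}
Its likelihood is an integral over $\real^{R+C}$ that does not factor.

A composite likelihood \citep{lindsay,vrf} replaces that integral by many small ones. One selects tuples of at most $k$ observations, and adds up their marginal or conditional log likelihoods with some weights. \citet{gho} mention this as an alternative to their penalized quasi-likelihood algorithm. They set it aside, noting that the choice of tuples and the resulting efficiency would need a separate study. Those are the two questions that we take up.

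A great deal of efficiency is at stake. The full likelihood carries information of order $N$ about the slope of a covariate that varies from cell to cell. On the other hand, a sum of local scores ordinarily inherits noise from the random effects, and only $\min(R,C)$ of those are available on the smaller side of the table. The data in \citet{gho} have $N/\min(R,C)\approx1400$. One might hope to cancel this noise with well chosen weights, as within-row and within-column contrasts do in a linear model.

Our main result is that in model~\eqref{eq:model} this cannot be done unless the tuples contain cycles. View each observation as an edge between its row and its column. Let $L_k$ be the number of connected subgraphs with at most $k$ edges and no leaves. Suppose that the covariates take finitely many values and that the parameter avoids an explicit set of measure zero. Theorem~\ref{thm:lower} shows that every composite likelihood on $k$-tuples then has
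\begin{align}\label{eq:introlower}
\text{sandwich variance of }\hat\beta_\ell\ \ge\ \frac{c}{\min(R,C)+L_k}.
\end{align}
The constant $c>0$ depends on $k$, the parameter and the set of covariate values, but not on the design. The weights may be negative and may depend on the whole design and on the true parameter. Since $L_3=0$, pairs and triples never improve on the order $1/\min(R,C)$, even in a complete table.

The bound is sharp in the sampling model of \citet{gho}, where $R\asymp N^\rho$ and $C\asymp N^\kappa$ with $\rho,\kappa<1<\rho+\kappa$. With IID covariates and the assumptions above, Theorem~\ref{thm:rate} shows that the best variance for a slope has exact order $N^{-v_k}$, where
\begin{align}\label{eq:vk}
v_k=\begin{cases}
\min(\rho,\kappa), & k=2,3,\\
\min\bigl\{1,\ \max\bigl(\min(\rho,\kappa),\ \lfloor k/2\rfloor(2-\rho-\kappa)\bigr)\bigr\}, & k\ge4.
\end{cases}
\end{align}
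Thus the best efficiency tends to zero when $k<k_*=2\lceil1/(2-\rho-\kappa)\rceil$, and stays away from zero when $k\ge k_*$. No single $k$ is adequate for all $(\rho,\kappa)$. Two further results concern $k$ beyond the threshold. Under uniform sampling, a large enough fixed $k$ brings the best estimating equation as close to full efficiency as we like. Also, with a larger fixed tuple size, tuples that give variance $O(1/N)$ can be found in $O(N)$ time.

The reason for~\eqref{eq:introlower} is that small trees of observations confound $\beta$ with the shape of the random effects distribution. We show that a small change in $\beta$ can be offset, to first order and in all trees of at most $k$ observations at once, by changing the distribution of the row effects. There are only $R$ row effects from which to detect such a change. To construct it we must show that the integrals defining the tree probabilities obey no unexpected linear relations. We do that by continuing them to the complex plane, where the poles of $F$ give a system of difference equations.

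The paper is organized as follows. Section~\ref{sec:notation} gives the notation and assumptions. Section~\ref{sec:lower} proves the lower bound for arbitrary designs. Section~\ref{sec:choose} shows how to choose tuples in random designs. Section~\ref{sec:discussion} discusses the scope of the results, and Appendix~\ref{sec:proofs} has the longer proofs.

We end this section with the closest earlier work. \citet{bv} apply pairwise likelihood to crossed effects. \citet{bgov} and \citet{xrk} use whole rows and columns as components. Those components can have unbounded size, so our lower bound does not cover them. \citet{coxreid} show that pairwise likelihood can fail under long range dependence, and \citet{lys} study optimal weights and projections of the score. \citet{jiang13,jiang25} develops asymptotic theory for the full likelihood. We do not know of an earlier lower bound for crossed effects that covers all tuples and all weights.

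The identity that removes row and column effects from a cycle is well known. \citet{charbonneau}, \citet{graham} and \citet{jochmans} build estimators from four-cycles, and \citet{dhw} give the general identity. \citet{chamberlain} proves a zero information result for binary panels in which the effects have an unrestricted distribution. Here that distribution is known to be Gaussian, and the loss is caused by the tuple size alone. Our way of bounding all polynomials of degree $k$ through an orthogonal expansion in latent variables is borrowed from \citet{schrammwein} and \citet{sohnwein}.

\section{Notation and sampling models}\label{sec:notation}

The parameter is $\theta=(\beta,\sigma_A,\sigma_B)$ with $\beta\in\real^p$ and $\sigma_A,\sigma_B>0$. Each cell is observed at most once. The \emph{design} is the set of observed cells together with their covariates. Throughout, the covariates belong to a fixed finite set $\cx\subset\real^p$. Means and variances are conditional on the design unless we say otherwise.

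It is convenient to put $u_i=a_i$ for rows and $u_j=-b_j$ for columns. For a cell $e=(i,j)$ we write
$$\eta_e=x_e^\tran\beta+u_i-u_j,\qquad F_e=F(\eta_e)\qquad\text{and}\qquad W_e=F_e(1-F_e).$$
A set $G$ of cells is a bipartite graph whose $|G|$ edges carry labels in $\cx$. We write $Y^G=\prod_{e\in G}Y_e$, $F^G=\prod_{e\in G}F_e$ and $m_G=\e(Y^G)=\e(F^G)$. A \emph{core} is a nonempty connected graph in which every vertex has degree at least two. Then $L_k$ is the number of cores in the design with at most $k$ edges. For instance, $L_4=L_5$ is the number of fully observed $2\times2$ subtables.

We call $\theta$ \emph{nonresonant of order $k$} if
\begin{align}\label{eq:nonres}
\delta^\tran\beta\notin\sigma_A^2\mathbb Z\cup\sigma_B^2\mathbb Z
\end{align}
for every $\delta\ne0$ that is a sum of at most $k$ differences $x-x'$ with $x,x'\in\cx$. Almost every $\theta$ is nonresonant of all orders. With an intercept and one binary treatment whose coefficient is $\beta_1$, it suffices that $\beta_1/\sigma_A^2$ and $\beta_1/\sigma_B^2$ be irrational. Note that $\beta_1=0$ is excluded. Section~\ref{sec:cycles} shows that it has to be.

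Section~\ref{sec:lower} needs no other assumption. In Section~\ref{sec:choose} we use the observation pattern of \citet{gho}. For a size parameter $S\to\infty$, let $R=\lfloor S^\rho\rfloor$ and $C=\lfloor S^\kappa\rfloor$, with $\rho,\kappa\in(0,1)$ and $\rho+\kappa>1$. Cells are observed independently with probabilities
\begin{align}\label{eq:sampling}
\frac S{RC}\le p_{ij}\le\Upsilon\frac S{RC}
\end{align}
for a constant $\Upsilon\ge1$. The covariates $x_{ij}$ consist of an intercept and a vector $\tilde x_{ij}\in\real^{p-1}$, whose coefficients $\tilde\beta$ are the \emph{slopes}. They are IID, every value in $\cx$ has positive probability, and $\cx$ spans $\real^p$. The pattern, the covariates and the effects are independent. We call this \emph{the sampling model}. In it $N\asymp S$ with probability tending to one. We put
$$n=\min(R,C)\qquad\text{and}\qquad d=S/\sqrt{RC}.$$
The quantities $\theta$, $\cx$ and $k$ are fixed as $S\to\infty$.

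\section{Limits on composite likelihood}\label{sec:lower}

A statistic $U$ has \emph{order $k$} if it is a sum of functions that each depend on at most $k$ responses. Equivalently $U=\sum_{|G|\le k}c_GY^G$. For a coefficient $\beta_\ell$ define
\begin{align}\label{eq:defvk}
V_k=\inf\bigl\{\var_\theta(U):\ U\text{ has order }k,\ \nabla_\theta\e_\theta(U)=e_\ell\bigr\},
\end{align}
where $e_\ell$ is the unit vector for $\beta_\ell$, and $U$ is held fixed in the differentiation.

This quantity bounds all of the methods that we have in mind. Consider a weighted sum of log probabilities, marginal or conditional, each involving at most $k$ responses. Its score $s(\theta)$ has order $k$ and mean zero. Let $D=-\e(\nabla s)$. The sandwich covariance, which is the inverse of the Godambe information, is $D^{-1}\cov(s)D^{-\tran}$. Differentiating $\e_\theta(s(\theta))=0$ shows that $U=e_\ell^\tran D^{-1}s(\theta)$ satisfies the constraint in~\eqref{eq:defvk}. Therefore the sandwich variance for $\beta_\ell$ is at least $V_k$. The same holds for any unbiased estimating equation of order $k$. Taking $k=N$ allows every statistic, so $V_N$ is the Cram\'er--Rao bound. The best efficiency available from $k$-tuples is $V_N/V_k$.

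\subsection{Trees}

Let $T$ be a bipartite tree with edge labels in $\cx$ and a distinguished root, which may be a row or a column. Define
$$t_T(z)=\e\bigl(F^T\mid u_{\mathrm{root}}=z\bigr).$$
A single vertex has $t_T=1$. A single edge gives the logistic-normal integral, and larger trees give iterated versions of it. We use the same definition for a forest $\Phi$ with one distinguished root. Then $t_\Phi$ is the function for the component of the root, multiplied by $m_{T'}$ for every other component $T'$.

These functions do satisfy some linear relations. Split the edges of a cycle $\gamma$ alternately into $\gamma_+$ and $\gamma_-$, and let $\Delta_\gamma=\sum_{\gamma_+}x_e-\sum_{\gamma_-}x_e$. The effects cancel from the alternating sum of the $\eta_e$, and so
\begin{align}\label{eq:cycle}
\prod_{\gamma_+}F_e\prod_{\gamma_-}(1-F_e)=e^{\Delta_\gamma^\tran\beta}\prod_{\gamma_+}(1-F_e)\prod_{\gamma_-}F_e.
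\end{align}
When $\Delta_\gamma=0$, the terms $F^\gamma$ cancel and only forests remain. Such an identity holds for all $\beta$, so it says nothing about $\beta$. The next two lemmas show that these identities account for every relation.

Give each vertex $v$ of a rooted tree a \emph{height} $y_v\in\real^p$, with $y_{\mathrm{root}}=0$ and $y_j-y_i=x_e$ on each edge $e=(i,j)$. The \emph{mark} of a vertex is its side (row or column) together with its height. A \emph{word} is a sequence of marks. For a word $\omega$, let $\nu(T,\omega)$ be the number of orderings of the non-root vertices that put parents before their children and whose marks spell $\omega$.

\begin{lemma}\label{lem:words}
Let $\theta$ be nonresonant of order $k$ and let $1\le r\le k$. Suppose that $\sum_Tc_Tt_T(z)=0$ for all real $z$, where the sum is over rooted trees with at most $r$ edges and with roots on the same side. Then
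\begin{align}\label{eq:words}
\sum_{|T|=r}c_T\,\nu(T,\omega)=0\quad\text{for every word }\omega.
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{sec:proof:words}.
\end{proof}

\begin{lemma}\label{lem:reduce}
Suppose that~\eqref{eq:words} holds for rooted trees with $r\ge1$ edges and with roots on the same side. Then there are rooted forests $\Phi$ with fewer than $r$ edges, and constants $c'_\Phi$, such that
$$\sum_{|T|=r}c_Tt_T=\sum_\Phi c'_\Phi t_\Phi$$
holds for every $\beta$ and for all distributions of the row and column effects.
\end{lemma}
\begin{proof}
See Appendix~\ref{sec:proof:reduce}.
\end{proof}

Let $\varphi_A$ and $\varphi_B$ be the densities of the effects, and let $h$ be bounded with $\int h\varphi_A=0$. Consider the path of models in which $\beta_\ell$ becomes $\beta_\ell+\epsilon$ and $\varphi_A$ becomes $(1-\epsilon h)\varphi_A$. A dot denotes the derivative along this path at $\epsilon=0$. For a set $G$ of cells,
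\begin{align}\label{eq:mdot}
\dot m_G=\frac{\partial m_G}{\partial\beta_\ell}-\e\Bigl(Y^G\sum_ih(a_i)\Bigr).
\end{align}

\begin{lemma}\label{lem:mimic}
If $\theta$ is nonresonant of order $k$, then $h$ can be chosen so that:
\begin{enumerate}
\item[a)] $\dot m_T=0$ for every tree with at most $k$ edges, and
\item[b)] $\sum_Tc_Tt_T=0$ implies $\sum_Tc_T\dot t_T=0$, for rooted trees with at most $k$ edges and with roots on the same side.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{sec:proof:mimic}.
\end{proof}

\subsection{General tuples}

Part a) of Lemma~\ref{lem:mimic} deals with tuples that have no cycles. Part b) lets us charge a tuple with cycles to its core alone, however many ways there are to attach trees to that core.

\begin{theorem}\label{thm:lower}
Let $\cx$ be finite and let $\theta$ be nonresonant of order $k$. There is a constant $K=K(k,\cx,\theta)$ such that for every design, every $\ell$ and every statistic $U$ of order $k$,
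$$\Bigl(\frac{\partial\,\e_\theta(U)}{\partial\beta_\ell}\Bigr)^2\le K\bigl(\min(R,C)+L_k\bigr)\var_\theta(U).$$
Consequently $V_k\ge K^{-1}(\min(R,C)+L_k)^{-1}$. This bound remains valid when all of the parameters other than $\beta_\ell$ are known.
\end{theorem}

\begin{proof}
By symmetry we may take $R\le C$. Let $h$ be from Lemma~\ref{lem:mimic}. For each core $H$ with at most $k$ edges, we will find a bounded function $g_H$ of the effects on its vertices, depending only on the labeled graph $H$, such that
\begin{align}\label{eq:certificate}
\dot m_G=\sum_{\text{cores }H\subseteq G}\e\bigl(g_HF^{G\setminus H}\bigr)\quad\text{whenever }|G|\le k.
\end{align}
If $G$ is a vertex-disjoint union of $G_1$ and $G_2$, then each side of~\eqref{eq:certificate} obeys the rule $f(G)=f(G_1)m_{G_2}+m_{G_1}f(G_2)$. So it is enough to consider connected $G$. For a tree, both sides vanish.

Any other connected $G$ consists of a core $H$ with a rooted tree $T_v$, possibly trivial, attached at each vertex $v$ of $H$. Every core in $G$ is contained in $H$. We define $g_H$ by induction on $|H|$. Equation~\eqref{eq:certificate} asks for
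\begin{align}\label{eq:riesz}
\e\Bigl(g_H\prod_vt_{T_v}(u_v)\Bigr)=\dot m_G-\sum_{\text{cores }H'\subsetneq H}\e\Bigl(g_{H'}F^{H\setminus H'}\prod_vt_{T_v}(u_v)\Bigr).
\end{align}
Let $\mathcal T_v$ be the span of the $t_T$ for trees with at most $k$ edges rooted on the side of $v$. It is a finite dimensional space of bounded functions. By Lemma~\ref{lem:mimic}b, the rule $t_T\mapsto\dot t_T$ defines a linear map on $\mathcal T_v$. Apply the product rule to $m_G=\e(F^H\prod_vt_{T_v}(u_v))$. It shows that the right side of~\eqref{eq:riesz} is the value at $(t_{T_v})_v$ of a multilinear form on $\prod_v\mathcal T_v$ that depends only on $H$. Because the $u_v$ are independent, $\bigotimes_v\mathcal T_v$ is a subspace of their $L^2$ space. We take $g_H$ to be the element of that subspace which represents the form. This proves~\eqref{eq:certificate}.

Now sum over the $L_k$ cores in the design, and put
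$$\Psi=\sum_{i=1}^Rh(a_i)+\sum_Hg_H\chi_H,\qquad\chi_H=\prod_{e\in H}\frac{Y_e-F_e}{W_e}.$$
Given the effects, $\chi_HY^G$ has mean $F^{G\setminus H}$ if $H\subseteq G$ and mean zero otherwise. Hence~\eqref{eq:mdot} and~\eqref{eq:certificate} give $\e(\Psi Y^G)=\partial m_G/\partial\beta_\ell$ for $|G|\le k$. Also $\e(\Psi)=0$, so $\partial\e(U)/\partial\beta_\ell=\cov(\Psi,U)$. The terms of $\Psi$ are orthogonal, and therefore
$$\var(\Psi)=R\,\e\bigl(h(a_1)^2\bigr)+\sum_H\e\Bigl(g_H^2\prod_{e\in H}W_e^{-1}\Bigr).$$
Each expectation is finite because $W_e^{-1}\le4e^{|\eta_e|}$. There are only finitely many labeled cores with at most $k$ edges, so $\var(\Psi)\le K(R+L_k)$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\section{Choosing the tuples}\label{sec:choose}

\subsection{Pairs and cycles}\label{sec:cycles}

Two simple composite likelihoods match the lower bound in the sampling model. The first uses on the order of $n$ pairs of observations. Each pair lies in one row or in one column, and no two pairs share a row or a column. These pairs are independent, as in the subset argument of \citet{jiang13}.

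The second uses cycles. Let $A_\gamma^+$ be the event that $Y_e=1$ on $\gamma_+$ and $Y_e=0$ on $\gamma_-$, and let $A_\gamma^-$ be the opposite pattern. We say that $\gamma$ \emph{alternates} if one of these occurs. By~\eqref{eq:cycle}, the probability of $A_\gamma^+$ given that $\gamma$ alternates is $F(\Delta_\gamma^\tran\beta)$. This leads to the composite conditional log likelihood
\begin{align}\label{eq:cyclelik}
\sum_\gamma\Bigl(1\{A_\gamma^+\}\log F(\Delta_\gamma^\tran\beta)+1\{A_\gamma^-\}\log F(-\Delta_\gamma^\tran\beta)\Bigr),
\end{align}
which is concave and involves only the slopes.

\begin{theorem}\label{thm:rate}
In the sampling model, let $\beta_\ell$ be a slope and let $k\ge2$.
\begin{enumerate}
\item[a)] With probability tending to one, there are independent pairs whose likelihood has inverse information $O(1/n)$ for all of $\theta$.
\item[b)] Let~\eqref{eq:cyclelik} be summed over all observed cycles of length $2m$, for fixed $m\ge2$. Its sandwich variance and the squared error of its maximizer are both $O_P(N^{-1}+d^{-2m})$.
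\item[c)] If $\theta$ is nonresonant of order $k$, then $N^{v_k}V_k$ and its reciprocal are bounded in probability, where $v_k$ is given by~\eqref{eq:vk}. The efficiency $V_N/V_k$ tends to zero in probability if $k<k_*=2\lceil1/(2-\rho-\kappa)\rceil$. It is bounded away from zero in probability if $k\ge k_*$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{sec:proof:rate}.
\end{proof}

Table~\ref{tab:rates} gives some examples. Its first row has the shape used in the simulations of \citet{gho}. In its last row, no use of $9$-tuples gives a better rate than a set of independent pairs does.

\begin{table}[t]
\centering
\begin{tabular}{cccccc}
\toprule
$(\rho,\kappa)$ & $k=2,3$ & $k=4,5$ & $k=6,7$ & $k=8,9$ & $k=10$\\
\midrule
$(0.56,0.56)$ & $0.56$ & $1$ & $1$ & $1$ & $1$\\
$(0.95,0.60)$ & $0.60$ & $0.90$ & $1$ & $1$ & $1$\\
$(0.90,0.90)$ & $0.90$ & $0.90$ & $0.90$ & $0.90$ & $1$\\
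\bottomrule
\end{tabular}
\caption{\label{tab:rates}The exponent $v_k$ in the best variance $N^{-v_k}$ of Theorem~\ref{thm:rate}c.}
\end{table}

Condition~\eqref{eq:nonres} cannot simply be dropped. If all slopes are zero, then the responses are independent of the covariates. Let $\bar x$ be the sample mean of the $\tilde x_e$. The statistic $\sum_e(\tilde x_e-\bar x)Y_e$ then has variance $O_P(N)$. Its mean has derivative $\e(W_e)\sum_e(\tilde x_e-\bar x)(\tilde x_e-\bar x)^\tran$ in the slopes and derivative zero in the other parameters. Hence $V_1=O_P(1/N)$. Simulations with zero slopes can therefore make a composite likelihood look much better than it is at a typical parameter value.

\subsection{Larger tuples}

Theorem~\ref{thm:rate} is about orders of magnitude. To approach the Cram\'er--Rao bound itself, we attach further observations to each vertex of a cycle. They give rough estimates of the effects on the cycle, and we use those estimates to weight its contribution. The resulting estimating equation stays exactly unbiased, however poor the estimates are.

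\begin{theorem}\label{thm:efficient}
In the sampling model with $\Upsilon=1$, let $\beta_\ell$ be a slope. For every $\theta$ and every $\epsilon>0$, there is a fixed $k$ such that
$$\lim_{S\to\infty}\Pr\bigl(V_k\le(1+\epsilon)V_N\bigr)=1.$$
\end{theorem}
\begin{proof}
See Appendix~\ref{sec:proof:efficient}.
\end{proof}

\subsection{Linear cost}

Listing all cycles of a given length can cost much more than $O(N)$. We can avoid that cost by accepting longer tuples. A \emph{trail} is a walk that repeats no edge, and~\eqref{eq:cycle} holds for closed trails too. The next result is a simple short cycle decomposition in the sense of \citet{chu}. It is obtained by pairing one digit at a time, as in \citet{bkw}.

\begin{proposition}\label{prop:trails}
Fix an integer $t\ge2$, and let $M=R+C$ and $q=\lceil M^{1/t}\rceil$. In any design, one can find in $O(N+Mq)$ time a set of edge-disjoint closed trails of length $2^t$ that cover all but at most $2^tMq$ cells.

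Suppose further that the sampling model holds, with $(1+1/t)\max(\rho,\kappa)<1$. Then the time is $O(N)$ with probability tending to one. The maximizer of~\eqref{eq:cyclelik} summed over these trails is asymptotically normal, centered at $\tilde\beta$, with the usual logistic regression covariance matrix, which is $O_P(1/N)$.
\end{proposition}
\begin{proof}
Label the vertices by distinct strings of $t$ digits in base $q$. Start with every cell as a trail of length one. In round $r=1,\dots,t$, call one end of each trail its first end and the other its last end. Put the trails into $Mq$ buckets according to the first end and the $r$th digit of the last end. Pair off the trails in each bucket, discarding at most one, and join each pair at the common first end. By induction, the two ends of each new trail agree in their first $r$ digits. After $t$ rounds all trails are closed. Round $r$ discards at most $2^{r-1}Mq$ cells and takes $O(N+Mq)$ time.

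Under the further assumptions $Mq=o(S)$, so the number of trails is of order $N$. They were chosen without using covariates or responses. Let $\tilde\Delta_\gamma$ be the slope part of $\Delta_\gamma$, and let $J=\sum_\gamma1\{\gamma\text{ alternates}\}\tilde\Delta_\gamma\tilde\Delta_\gamma^\tran$. A trail alternates with probability bounded away from zero, whatever its covariates. So given the observation pattern, the smallest eigenvalue of $\e(J)$ is of order $N$. Trails with no common vertex are independent. Hence the entries of $J$ have variance at most a constant times $N$ times the largest degree, and this is $o_P(N^2)$. Thus the smallest eigenvalue of $J$ is of order $N$ with probability tending to one.

Now condition on the design, the effects and the set of alternating trails. Then~\eqref{eq:cyclelik} is the log likelihood of an ordinary logistic regression with independent responses and bounded covariates. The standard limit theorem \citep{fk} applies.
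\end{proof}

Each Newton step in that logistic regression costs $O(N)$. When $\max(\rho,\kappa)<2/3$ we can take $t=2$, and then the tuples have the smallest possible size, $k_*=4$. For larger $t$ the constants are poor, because long trails seldom alternate.

\section{Discussion}\label{sec:discussion}

With discrete covariates and a nonresonant parameter, the order of the information in a crossed logistic composite likelihood is limited by the cores in the design. Rows, columns, paths and other trees of bounded size contribute no more than a multiple of $\min(R,C)$, however they are weighted. Any larger order has to come from cycles, and the sparser the table, the longer those cycles must be.

The results have several limitations. The lower bound concerns the sandwich variance, which is the customary measure for composite likelihood. It does not cover weights that are fitted using an unbounded number of responses. Our constant $K$ is not explicit. It may be large when $k$ is large, when $\cx$ has many points, or when $\theta$ is near a resonance. We therefore make no claim about continuous covariates or about $k$ growing with $N$, and we have not measured the loss at any particular sample size. We have also not shown that the near efficiency of Theorem~\ref{thm:efficient} can be had from $k$-tuples at linear cost.

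Both halves of the argument use the logistic link. Its poles give the lower bound, and identity~\eqref{eq:cycle} gives the upper bound. The probit link has no such identity, so cycles might not help there. Whether any fixed $k$ has positive efficiency in the crossed probit model with discrete covariates is left open.

\begin{thebibliography}{99}

\bibitem[Bellio et~al.(2025)]{bgov}
Bellio, R., S. Ghosh, A.~B. Owen and C. Varin (2025). Consistent and scalable composite likelihood estimation of probit models with crossed random effects. arXiv:2308.15681.

\bibitem[Bellio and Varin(2005)]{bv}
Bellio, R. and C. Varin (2005). A pairwise likelihood approach to generalized linear models with crossed random effects. \emph{Statistical Modelling} 5, 217--227.

\bibitem[Blum et~al.(2003)]{bkw}
Blum, A., A. Kalai and H. Wasserman (2003). Noise-tolerant learning, the parity problem, and the statistical query model. \emph{Journal of the ACM} 50, 506--519.

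\bibitem[Chamberlain(2010)]{chamberlain}
Chamberlain, G. (2010). Binary response models for panel data: identification and information. \emph{Econometrica} 78, 159--168.

\bibitem[Charbonneau(2017)]{charbonneau}
Charbonneau, K.~B. (2017). Multiple fixed effects in binary response panel data models. \emph{Econometrics Journal} 20, S1--S13.

\bibitem[Chu et~al.(2018)]{chu}
Chu, T., Y. Gao, R. Peng, S. Sachdeva, S. Sawlani and J. Wang (2018). Graph sparsification, spectral sketches, and faster resistance computation, via short cycle decompositions. In \emph{Proceedings of FOCS 2018}.

\bibitem[Cox and Reid(2004)]{coxreid}
Cox, D.~R. and N. Reid (2004). A note on pseudolikelihood constructed from marginal densities. \emph{Biometrika} 91, 729--737.

\bibitem[Dano et~al.(2025)]{dhw}
Dano, K., B.~E. Honor\'e and M. Weidner (2025). Binary choice logit models with general fixed effects for panel and network data. arXiv:2508.11556.

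\bibitem[Deneufch\^atel et~al.(2011)]{ddms}
Deneufch\^atel, M., G.~H.~E. Duchamp, V. Hoang Ngoc Minh and A.~I. Solomon (2011). Independence of hyperlogarithms over function fields via algebraic combinatorics. In \emph{Algebraic Informatics}, Lecture Notes in Computer Science 6742. Springer.

\bibitem[Fahrmeir and Kaufmann(1985)]{fk}
Fahrmeir, L. and H. Kaufmann (1985). Consistency and asymptotic normality of the maximum likelihood estimator in generalized linear models. \emph{Annals of Statistics} 13, 342--368.

\bibitem[Ghosh et~al.(2022)]{gho}
Ghosh, S., T. Hastie and A.~B. Owen (2022). Scalable logistic regression with crossed random effects. \emph{Electronic Journal of Statistics} 16, 4604--4635. arXiv:2105.13747.

\bibitem[Graham(2017)]{graham}
Graham, B.~S. (2017). An econometric model of network formation with degree heterogeneity. \emph{Econometrica} 85, 1033--1063.

\bibitem[Janson et~al.(2000)]{jlr}
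Janson, S., T. {\L}uczak and A. Ruci\'nski (2000). \emph{Random Graphs}. Wiley.

\bibitem[Jiang(2013)]{jiang13}
Jiang, J. (2013). The subset argument and consistency of MLE in GLMM: answer to an open problem and beyond. \emph{Annals of Statistics} 41, 177--195.

\bibitem[Jiang(2025)]{jiang25}
Jiang, J. (2025). Asymptotic distribution of maximum likelihood estimator in generalized linear mixed models with crossed random effects. \emph{Annals of Statistics} 53, 1298--1318.

\bibitem[Jochmans(2018)]{jochmans}
Jochmans, K. (2018). Semiparametric analysis of network formation. \emph{Journal of Business and Economic Statistics} 36, 705--713.

\bibitem[Karr(1981)]{karr}
Karr, M. (1981). Summation in finite terms. \emph{Journal of the ACM} 28, 305--350.

\bibitem[Lindsay(1988)]{lindsay}
Lindsay, B.~G. (1988). Composite likelihood methods. \emph{Contemporary Mathematics} 80, 221--239.

\bibitem[Lindsay et~al.(2011)]{lys}
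Lindsay, B.~G., G.~Y. Yi and J. Sun (2011). Issues and strategies in the selection of composite likelihoods. \emph{Statistica Sinica} 21, 71--105.

\bibitem[Mordell(1933)]{mordell}
Mordell, L.~J. (1933). The definite integral $\int_{-\infty}^\infty e^{ax^2+bx}/(e^{cx}+d)\rd x$ and the analytic theory of numbers. \emph{Acta Mathematica} 61, 323--360.

\bibitem[Orlik and Terao(1994)]{ot}
Orlik, P. and H. Terao (1994). Commutative algebras for arrangements. \emph{Nagoya Mathematical Journal} 134, 65--73.

\bibitem[Pirjol(2013)]{pirjol}
Pirjol, D. (2013). The logistic-normal integral and its generalizations. \emph{Journal of Computational and Applied Mathematics} 237, 460--469.

\bibitem[Schramm and Wein(2022)]{schrammwein}
Schramm, T. and A.~S. Wein (2022). Computational barriers to estimation from low-degree polynomials. \emph{Annals of Statistics} 50, 1833--1858.

\bibitem[Sohn and Wein(2025)]{sohnwein}
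Sohn, Y. and A.~S. Wein (2025). Sharp phase transitions in estimation with low-degree polynomials. In \emph{Proceedings of STOC 2025}.

\bibitem[Varin et~al.(2011)]{vrf}
Varin, C., N. Reid and D. Firth (2011). An overview of composite likelihood methods. \emph{Statistica Sinica} 21, 5--42.

\bibitem[Xu et~al.(2023)]{xrk}
Xu, L., N. Reid and D. Kong (2023). Gaussian variational approximation with composite likelihood for crossed random effect models. arXiv:2310.12485.

\end{thebibliography}

\appendix
\section{Some proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:words}}\label{sec:proof:words}

The proof has three steps. For a single edge, the difference equation in the first step goes back to \citet{mordell}; see also \citet{pirjol}. The other two steps adapt methods used for nested sums \citep{karr} and iterated integrals \citep{ddms}. We give all of the details.

\paragraph{A difference equation.}
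Put $\iota=\pi\sqrt{-1}$ and $(\tau f)(z)=f(z+2\iota)$. The function $F$ has period $2\iota$. Its only pole in the strip $0\le\mathrm{Im}\,s\le2\pi$ is at $\iota$, with residue one.

We use only the finitely many marks that occur in trees with at most $k$ edges rooted on the given side. For a vertex $v$ let $o_v=y_v^\tran\beta$ if $v$ is a row, and $o_v=y_v^\tran\beta+\iota$ if $v$ is a column. The \emph{branch} with top $w$ consists of a vertex $w$ and its descendants, with their marks. Let $t_w$ be the function of that branch as a tree rooted at $w$, and define
$$
B_w(z)=\begin{cases}
\int_\real F(-s)\,(t_w\varphi_B)(z+o_w-\iota+s)\rd s,&w\text{ a column},\\[.5ex]
\int_\real F(s)\,(t_w\varphi_A)(z+o_w+\iota+s)\rd s,&w\text{ a row}.
\end{cases}
$$
Integrating out the children of $v$ gives
\begin{align}\label{eq:children}
t_v(z+o_v)=\prod_{\text{children }w\text{ of }v}B_w(z)
\end{align}
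when $z+o_v$ is real. By induction from the leaves, \eqref{eq:children} extends each $t_v$ to an entire function that is bounded on every horizontal strip.

By periodicity of $F$, the function $\tau B_w$ is the same integral taken along $\real+2\iota$. The Gaussian factor lets us close the contour, and the residue theorem gives
\begin{align}\label{eq:difference}
(\tau B_w-B_w)(z)=\begin{cases}
\lambda_w(z)\,t_w(z+o_w),&w\text{ a column},\\
\lambda_w(z)\,t_w(z+o_w+2\iota),&w\text{ a row}.
\end{cases}
\end{align}
Here $\lambda_w(z)=2\iota\varphi_B(z+o_w)$ for a column and $\lambda_w(z)=-2\iota\varphi_A(z+o_w+2\iota)$ for a row. This function depends only on the mark $\mu$ of $w$, and we also write it as $\lambda_\mu$.

\paragraph{The functions $\lambda_\mu$ do not telescope.}
Call $\exp(\alpha z^2+\alpha'z)$ a monomial. Distinct monomials are linearly independent. Let $\cb$ be the $\cplx$-algebra generated by $e^z$, $e^{2\iota z/\sigma_A^2}$, $e^{2\iota z/\sigma_B^2}$, the $\lambda_\mu$, and their reciprocals. Its monomials form a finitely generated torsion-free abelian group. So $\cb$ is a ring of Laurent polynomials. It has unique factorization, and its units are the nonzero multiples of monomials. The shift $\tau$ is an automorphism of $\cb$ and of its field of fractions $\ck$. It multiplies $e^{\alpha'z}$ by $e^{2\iota\alpha'}$. It moves a monomial with $\alpha\ne0$ through multiples of infinitely many distinct monomials. The elements of $\cb$ fixed by $\tau$ are therefore those of $\mathcal P=\cplx[e^z,e^{-z}]$.

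Suppose that $g\in\ck$ and $\tau g-g\in\cb$. We show that $g$ has a denominator in $\mathcal P$. Write $g=P/Q$ in lowest terms, with the monomial $1$ present in $Q$. Both $Q$ and $\tau Q$ are lowest denominators for $\tau g$, so $\tau Q$ is a unit times $Q$. Hence $\tau$ permutes, up to constants, the finitely many ratios of monomials in $Q$. It follows that every monomial in $Q$ has $\alpha=0$. Then $Q$ and $\tau Q$ have the same monomials, so the unit is a constant. Comparing coefficients of $1$ gives $\tau Q=Q$, that is, $Q\in\mathcal P$. In particular, the elements of $\ck$ fixed by $\tau$ are ratios of elements of $\mathcal P$.

We claim that for $g\in\ck$ and $\tau$-fixed $c_\mu\in\ck$,
\begin{align}\label{eq:notelescope}
\sum_\mu c_\mu\lambda_\mu=\tau g-g\quad\Longrightarrow\quad c_\mu=0\text{ for all }\mu.
\end{align}
After multiplying by a nonzero element of $\mathcal P$ we have all $c_\mu\in\mathcal P$. After doing so once more, we also have $g\in\cb$. Fix $\mu$. The functions $e^{jz}\tau^m\lambda_\mu$, for $j,m\in\mathbb Z$, are multiples of distinct monomials. Define a linear map $\Pi:\cb\to\mathcal P$ that sends $e^{jz}\tau^m\lambda_\mu$ to $e^{jz}$ and all other monomials to zero. Then $\Pi\tau=\Pi$, so $\Pi(\tau g-g)=0$.

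Suppose that $\lambda_{\mu'}$ is a multiple of $e^{jz}\tau^m\lambda_\mu$. Then the two Gaussian densities have the same variance $\sigma^2$, and $o_{\mu'}-o_\mu+j\sigma^2\in2\iota\mathbb Z$. The imaginary part shows that $\mu$ and $\mu'$ are on the same side. Their heights then differ by a sum of at most $k$ differences of points in $\cx$. The real part and~\eqref{eq:nonres} now force $\mu'=\mu$. Therefore $\Pi(\sum_{\mu'}c_{\mu'}\lambda_{\mu'})=c_\mu$, which proves~\eqref{eq:notelescope}.

\paragraph{Extracting the words.}
A \emph{bundle} $\Lambda$ is a finite multiset of branches, and $|\Lambda|$ is its total number of vertices. Let $f_\Lambda$ be the product of $B_w$ over the tops $w$ of its branches, with $f_\emptyset=1$. Deleting a top $w$ leaves a bundle $\Lambda-w$, in which the children of $w$ have become tops. Define $\nu(\Lambda,\omega)$ by counting the orderings of all vertices that put parents before children and spell $\omega$. Then
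\begin{align}\label{eq:nurec}
\nu(\Lambda,\mu\omega')=\sum_{\text{tops }w\text{ with mark }\mu}\nu(\Lambda-w,\omega').
\end{align}
Let $\cm_r$ be the $\ck$-span of the $f_\Lambda$ with $|\Lambda|\le r$, and let $\cm_{-1}=0$. Expanding the product $\tau f_\Lambda$ by~\eqref{eq:children} and~\eqref{eq:difference}, we get by induction on $r=|\Lambda|$ that
\begin{align}\label{eq:taubundle}
\tau f_\Lambda-f_\Lambda-\sum_{\text{tops }w}\lambda_wf_{\Lambda-w}\in\cm_{r-2}.
\end{align}

We prove by induction on $r$ that for each word $\omega$ of length $r$ there is a $\ck$-linear map $E_\omega:\cm_r\to\ck$ that vanishes on $\cm_{r-1}$ and has $E_\omega(f_\Lambda)=\nu(\Lambda,\omega)$ when $|\Lambda|=r$. Any such map commutes with $\tau$, by~\eqref{eq:taubundle}. For $r=0$ it is the identity. For $r\ge1$, let $\mathcal R$ be the $\ck$-vector space of all $(c_\Lambda)_{|\Lambda|=r}$ such that $\sum c_\Lambda f_\Lambda\in\cm_{r-1}$. We must show that $\sum c_\Lambda\nu(\Lambda,\omega)=0$ on $\mathcal R$.

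By~\eqref{eq:taubundle}, $\mathcal R$ is closed under applying $\tau$ to every coordinate. Its basis in reduced echelon form is unique, so that basis is fixed by $\tau$. We may thus assume that $\tau c_\Lambda=c_\Lambda$. Put $g=\sum c_\Lambda f_\Lambda\in\cm_{r-1}$. Then
$$\tau g-g-\sum_\Lambda c_\Lambda\sum_{\text{tops }w}\lambda_wf_{\Lambda-w}\in\cm_{r-2}.$$
Apply $E_{\omega'}$ for a word $\omega'$ of length $r-1$, and use~\eqref{eq:nurec} to get
$$\tau E_{\omega'}(g)-E_{\omega'}(g)=\sum_\mu\lambda_\mu\sum_\Lambda c_\Lambda\nu(\Lambda,\mu\omega').$$
By~\eqref{eq:notelescope}, every inner sum is zero. This completes the induction.

Finally, \eqref{eq:children} says that $t_T(z+o_{\mathrm{root}})=f_{T-\mathrm{root}}(z)$. The relation assumed in the lemma extends to all complex $z$, and applying $E_\omega$ to it gives~\eqref{eq:words}.

\subsection{Proof of Lemma~\ref{lem:reduce}}\label{sec:proof:reduce}

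We begin with a fact about a loopless oriented multigraph $\Gamma$ with a root. It is a form of the circuit relations for a graphical arrangement \citep{ot}.

Let $H$ be a connected spanning subgraph with exactly one cycle. Choose a direction around that cycle, and let $\varepsilon_e=\pm1$ record whether edge $e$ agrees with it. Define the formal sum of spanning trees
$$\partial H=\sum_{e\in\text{cycle}}\varepsilon_e\,(H-e).$$
Let $\xi$ be an ordering of the vertices that starts with the root. Put $\xi(e)=1$ if $e$ points from an earlier vertex to a later one, and $\xi(e)=-1$ otherwise. For a spanning tree $T$, put $\langle\xi,T\rangle=\prod_{e\in T}\xi(e)$ if each non-root vertex has exactly one edge of $T$ to an earlier vertex, and $\langle\xi,T\rangle=0$ otherwise. Extend this linearly. We claim that a combination $c$ of spanning trees has $\langle\xi,c\rangle=0$ for all $\xi$ if and only if it is a combination of the $\partial H$.

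First consider $c=\partial H$. The last vertex of the cycle in the order $\xi$ has two cycle edges to earlier vertices. Say that the cycle enters it by $e_1$ and leaves by $e_2$. Only $H-e_1$ and $H-e_2$ can contribute, and one does exactly when the other does. Their contributions cancel, because $\varepsilon_{e_1}=\xi(e_1)$ and $\varepsilon_{e_2}=-\xi(e_2)$.

For the converse we use induction on the number of edges. If no edge meets the root, then either there is just one vertex or there are no spanning trees, and the claim is trivial. Otherwise let $e$ join the root to $w$. A tree $T$ that contains an edge $e'\ne e$ parallel to $e$ has $\partial(T+e)=\pm T\pm(T+e-e')$. So after subtracting such terms from $c$, we may delete the other edges parallel to $e$. Now consider orderings in which $w$ comes right after the root. They show that the part of $c$ on trees containing $e$, with $e$ contracted, satisfies the hypothesis in $\Gamma/e$. By induction it is a combination of sums $\partial H'$. The part of $\partial(H'+e)$ on trees containing $e$ contracts to $\pm\partial H'$. Subtracting the corresponding terms from $c$ leaves a combination in $\Gamma-e$ that still satisfies the hypothesis. Induction applies again and proves the claim.

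Now we prove the lemma. A word determines a multiset of marks, so we may assume that all of the trees have the same multiset of marks. Take a root and $r$ further vertices that carry these marks. Let $\Gamma$ have an edge from row $i$ to column $j$, with label $y_j-y_i$, whenever $y_j-y_i\in\cx$. Each of our trees is isomorphic to a spanning tree of $\Gamma$. Replace it by its average over the group of mark-preserving permutations of the non-root vertices. This does not change $t_T$. Let $c$ be the resulting combination.

Let $\xi$ spell the word $\omega$. Exactly $\nu(T,\omega)$ permutations in the group take $T$ to a tree that has a nonzero pairing with $\xi$. For each of them the pairing is $-1$ raised to the number of non-root rows. So~\eqref{eq:words} gives $\langle\xi,c\rangle=0$, and $c$ is a combination of sums $\partial H$.

Every cycle $\gamma$ in $\Gamma$ has $\Delta_\gamma=0$, because the labels are differences of heights. When we expand~\eqref{eq:cycle}, the terms of degree $|\gamma|$ cancel. Up to a common sign, the terms of degree $|\gamma|-1$ are $\sum_{e\in\gamma}\varepsilon_eF^{\gamma-e}$. Multiply by $F^{H\setminus\gamma}$, where $\gamma$ is the cycle of $H$. We find that $\sum_{e\in\gamma}\varepsilon_eF^{H-e}$ is an integer combination of products $F^\Phi$ over forests with fewer than $r$ edges. This holds for all $\beta$ and all values of the effects. Integrating out the non-root effects completes the proof.

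\subsection{Proof of Lemma~\ref{lem:mimic}}\label{sec:proof:mimic}

For an unrooted tree $T$ with $1\le|T|\le k$, let $\psi_T=\sum_vt_{(T,v)}$, where $v$ runs over the rows of $T$ and $(T,v)$ is $T$ rooted at $v$. By~\eqref{eq:mdot}, part a) asks for
$$\int h\varphi_A=0\qquad\text{and}\qquad\int h\psi_T\varphi_A=\frac{\partial m_T}{\partial\beta_\ell}\quad\text{for all such }T.$$
This is a finite linear system. It has a solution in the span of $1$ and the $\psi_T$, and hence a bounded solution, provided that
\begin{align}\label{eq:consistent}
\sum_Tc_T\psi_T\text{ is constant}\quad\Longrightarrow\quad\sum_Tc_T\frac{\partial m_T}{\partial\beta_\ell}=0.
\end{align}
We prove~\eqref{eq:consistent} by induction on the largest number $r$ of edges that appears. The case of an empty sum is trivial.

A constant is a multiple of the function for a single vertex, so Lemma~\ref{lem:words} applies. It gives~\eqref{eq:words} for the combination $\sum_{|T|=r}c_T\sum_v(T,v)$. A word determines the number $s$ of rows in the tree, so~\eqref{eq:words} holds for each $s$ separately. Apply Lemma~\ref{lem:reduce} for each $s$, integrate over the root effect, divide by $s$ and add. The result is an identity
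$$\sum_{|T|=r}c_Tm_T=Q\bigl((m_{T'})_{1\le|T'|<r}\bigr)$$
for a polynomial $Q$, valid for all $\beta$ and all effect distributions.

Let $c''_{T'}$ be the partial derivatives of $Q$, evaluated at the true model. Differentiate the identity with respect to $\beta_\ell$, and separately along every bounded mean zero perturbation of the row density. This gives
$$\sum_{|T|=r}c_T\frac{\partial m_T}{\partial\beta_\ell}=\sum_{T'}c''_{T'}\frac{\partial m_{T'}}{\partial\beta_\ell}
\quad\text{and}\quad
\sum_{|T|=r}c_T\psi_T=\sum_{T'}c''_{T'}\psi_{T'}+\text{constant}.$$
We can therefore replace the trees with $r$ edges by smaller ones on both sides of~\eqref{eq:consistent}. The induction hypothesis then proves~\eqref{eq:consistent}, and hence part a).

For part b), we again use induction on the largest size $r$, the case $r=0$ being trivial. Lemmas~\ref{lem:words} and~\ref{lem:reduce} give $\sum_{|T|=r}c_Tt_T=\sum_\Phi c'_\Phi t_\Phi$ along the whole path of models. Write $t_\Phi=M_\Phi t_{T(\Phi)}$, where $T(\Phi)$ is the component of the root and $M_\Phi$ is the product of $m_{T'}$ over the other components. By part a), $\dot M_\Phi=0$. Therefore
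$$\sum_{|T|=r}c_Tt_T=\sum_\Phi c'_\Phi M_\Phi t_{T(\Phi)}\quad\text{and}\quad\sum_{|T|=r}c_T\dot t_T=\sum_\Phi c'_\Phi M_\Phi\dot t_{T(\Phi)}.$$
These two equations reduce the statement to one about trees with fewer than $r$ edges.

\subsection{Proof of Theorem~\ref{thm:rate}}\label{sec:proof:rate}

\paragraph{Counting tuples.}
We use the usual moment calculations for subgraph counts \citep[Chapter 3]{jlr}. For a fixed bipartite graph $H$ with $r_H$ rows and $c_H$ columns, put
\begin{align}\label{eq:nh}
N_H=R^{r_H}C^{c_H}\Bigl(\frac S{RC}\Bigr)^{|H|}=d^{|H|}R^{r_H-|H|/2}C^{c_H-|H|/2}.
\end{align}
By~\eqref{eq:sampling}, the expected number of embeddings of $H$ in the design is of order $N_H$, and it is $(1+o(1))N_H$ if $\Upsilon=1$. The expected number of pairs of embeddings whose common vertices and edges form a graph $J$ is $O(N_H^2/N_J)$. Embeddings with no common vertex are independent, even when we include their covariates and responses. Chebyshev's inequality then gives a weak law. If $N_J\to\infty$ for every nonempty subgraph $J$ of $H$, then a sum over embeddings of a bounded function of their covariates and responses is within $o_P(N_H)$ of its unconditional mean.

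A single vertex has $N_J\ge n$, a single edge has $N_J=S$, and a cycle of length $2m$ has $N_J=d^{2m}\to\infty$. Attaching a leaf multiplies $N_J$ by $S/R$ or by $S/C$, both of which diverge. Disjoint unions multiply the values of $N_J$.

\paragraph{Part a).}
We use $2|\cx|$ kinds of pairs: two cells with the same covariate value $x$, lying either in one row or in one column. By Chernoff's bound, with probability tending to one, every row has at most $2\Upsilon S/R$ cells, every column has at most $2\Upsilon S/C$ cells, and every $x$ occurs at least $cS$ times for some $c>0$. Deleting up to $\epsilon n$ rows and $\epsilon n$ columns removes at most $4\Upsilon\epsilon S$ cells. For small $\epsilon$, more than $\max(R,C)$ cells with each value $x$ remain, so they include a pair of each kind. We can therefore choose greedily a number of order $n$ of pairs of each kind, all vertex-disjoint.

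It remains to show that one pair of each kind gives a nonsingular information matrix. Let $\sigma^2=\sigma_A^2+\sigma_B^2$ and $\varrho=\sigma_A^2/\sigma^2$. For a pair with covariate $x$, the probabilities that a given response is one and that both are one are
$$\e\bigl(F(x^\tran\beta+\sigma\zeta)\bigr)\quad\text{and}\quad\e\bigl(F(x^\tran\beta+\sigma\zeta)F(x^\tran\beta+\sigma\zeta_*)\bigr).$$
Here $\zeta$ and $\zeta_*$ are standard normal, with correlation $\varrho$ for a row pair and $1-\varrho$ for a column pair. By Gaussian integration by parts, the second probability has a strictly positive derivative in the correlation.

Suppose that all of these probabilities are stationary in a direction $(\beta',\sigma',\varrho')$. If $\sigma'=0$, then $x^\tran\beta'=0$ for all $x\in\cx$, so $\beta'=0$ and then $\varrho'=0$. Otherwise we may take $\sigma'>0$. The function $F'(x^\tran\beta+\sigma\zeta)(x^\tran\beta'+\sigma'\zeta)$ of $\zeta$ has mean zero and changes sign once, from negative to positive. It therefore has positive covariance with the strictly increasing function $\e(F(x^\tran\beta+\sigma\zeta_*)\mid\zeta)$. Stationarity then requires $\varrho'<0$ for the row pair and $\varrho'>0$ for the column pair. This is a contradiction.

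\paragraph{Part b).}
The score of~\eqref{eq:cyclelik} is $\sum_\gamma\tilde\Delta_\gamma D_\gamma$, where $\tilde\Delta_\gamma$ is the slope part of $\Delta_\gamma$ and
\begin{align}\label{eq:resid}
D_\gamma=1\{A_\gamma^+\}F(-\Delta_\gamma^\tran\beta)-1\{A_\gamma^-\}F(\Delta_\gamma^\tran\beta).
\end{align}
Given the effects, each $D_\gamma$ has mean zero, and cycles with no common cell are independent. So the variance of the score is at most a constant times the number of ordered pairs of cycles that share a cell. Their overlap $J$ is either the whole cycle, or a forest with an edge, in which case $N_J\ge S$. The expected number of these pairs is therefore $O(d^{2m}+d^{4m}/S)$.

The vectors $\tilde\Delta_\gamma$ are bounded. So on the unit ball around $\tilde\beta$, the negative Hessian is at least a constant times $\sum_\gamma1\{\gamma\text{ alternates}\}\tilde\Delta_\gamma\tilde\Delta_\gamma^\tran$. A cycle alternates with probability bounded away from zero whatever its covariates, and $\tilde\Delta_\gamma$ has the nonsingular covariance $2m\,\cov(\tilde x)$. By the weak law, this matrix and its mean given the design both have smallest eigenvalue of order $d^{2m}$, with probability tending to one. The sandwich variance is thus $O_P(d^{-2m}+S^{-1})$. By concavity, the squared error of the maximizer obeys the same bound.

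\paragraph{Part c).}
Parts a) and b), with $m=\lfloor k/2\rfloor$, give $V_k=O_P(S^{-v_k})$, since $d^2\asymp S^{2-\rho-\kappa}$.

For the lower bound, every statistic satisfies
\begin{align}\label{eq:complete}
\nabla_\beta\e(U)=\cov\Bigl(\sum_ex_e(Y_e-F_e),\,U\Bigr).
\end{align}
The terms in the sum are bounded and uncorrelated, so $V_k\ge V_N\ge c/N$ for some $c>0$. Next, a core $H$ has $r_H\le|H|/2$ and $c_H\le|H|/2$. By~\eqref{eq:nh}, $N_H\le d^{|H|}$ when $|H|$ is even, and $N_H\le d^{|H|}/\sqrt{RC}\le d^{|H|-1}$ when $|H|$ is odd. Hence $L_k=O_P(d^{2\lfloor k/2\rfloor})$, and $L_k=0$ for $k\le3$. Theorem~\ref{thm:lower} now gives $1/V_k=O_P(S^{v_k})$.

Finally, $k_*\ge4$ because $\rho+\kappa>1$, and $v_k=1$ exactly when $k\ge k_*$. Part b), which does not use~\eqref{eq:nonres}, gives $c/N\le V_N\le V_{k_*}=O_P(1/N)$. The statements about efficiency follow.

\subsection{Proof of Theorem~\ref{thm:efficient}}\label{sec:proof:efficient}

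\paragraph{The limiting information.}
Let $(x,a,b,Y)$ describe one generic cell, with success probability $F$ and $W=F(1-F)$. Expectations for a generic cell include $x$. Let $\mathcal H$ be the Hilbert space of functions $q(x,a,b)$ with squared norm $\e(Wq^2)$. Let $\mathcal D\subset\mathcal H$ consist of the functions $f/W$ where $f$ is bounded, has compact support, and satisfies $\e(f\mid a)=\e(f\mid b)=0$.

The orthogonal complement of $\mathcal D$ consists of the additive functions $\alpha_A(a)+\alpha_B(b)$ in $\mathcal H$. This follows from the analysis of variance decomposition on each square $|a|,|b|\le L$. Each of the two parts is itself in $\mathcal H$. Indeed, $W$ lies between constant multiples of $e^{-|a|-|b|}$ and $e^{-|a|+|b|}$. So Fubini's theorem gives $\e(e^{-|a|}\alpha_A^2)<\infty$, and then $\e(W\alpha_A^2)<\infty$. It follows that additive functions with smooth compactly supported parts are dense in the complement.

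Let $x^\perp$ be the componentwise projection of $\tilde x$ on the closure of $\mathcal D$, and let $\ci=\e(Wx^\perp x^{\perp\tran})$. This matrix is positive definite, because no nonzero combination of the components of $\tilde x$ is a function of $(a,b)$.

\paragraph{A lower bound for $V_N$.}
Let $\alpha_A$ and $\alpha_B$ be smooth and compactly supported, with values in $\real^{p-1}$. For any statistic $U$, integration by parts in $a_i$ gives
$$\e\Bigl(U\alpha_A(a_i)\sum_{e\ni i}(Y_e-F_e)\Bigr)=\e\Bigl(U\bigl[a_i\alpha_A(a_i)/\sigma_A^2-\alpha_A'(a_i)\bigr]\Bigr),$$
and similarly for columns. So~\eqref{eq:complete} can be rewritten as $\nabla_{\tilde\beta}\e(U)=\cov(\Psi,U)$. Here $\Psi$ is $\sum_e(\tilde x_e-\alpha_A(a_i)-\alpha_B(b_j))(Y_e-F_e)$ plus one bounded mean zero function of each effect. Since $R+C=o(S)$, the matrix $\cov(\Psi)/N$ converges in probability. Its limit is as close to $\ci$ as we like for suitable $\alpha_A$ and $\alpha_B$. By the Cauchy--Schwarz inequality,
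\begin{align}\label{eq:crb}
NV_N\ge(\ci^{-1})_{\ell\ell}-o_P(1).
\end{align}

\paragraph{A nearly efficient statistic.}
Choose a vector $q=f/W$ close to $x^\perp$, with components in $\mathcal D$. Choose $m\ge2$ with $d^{2m}/S\to\infty$. Consider a generic cycle $\gamma$ of length $2m$, with $\varepsilon_e=\pm1$ on $\gamma_\pm$. Let $P^\pm$ be the probability of $A_\gamma^\pm$ given the covariates and effects, and let $f_e$ be the value of $f$ at cell $e$. With $D_\gamma$ from~\eqref{eq:resid}, define
$$w_*=\frac1{2m}\Bigl(\frac1{P^+}+\frac1{P^-}\Bigr)\sum_{e\in\gamma}\varepsilon_ef_e\qquad\text{and}\qquad g_*=w_*D_\gamma.$$
The weight $w_*$ is square integrable, since $f$ is bounded and the effects are Gaussian. By~\eqref{eq:cycle},
$$\Bigl(\frac1{P^+}+\frac1{P^-}\Bigr)D_\gamma=\frac{1\{A_\gamma^+\}}{P^+}-\frac{1\{A_\gamma^-\}}{P^-}.$$
Given $Y_e$ and all of the covariates and effects, this has mean $\varepsilon_e(Y_e-F_e)/W_e$. Every other edge of $\gamma$ shares at most one vertex with $e=(i,j)$, and $f$ is centered given either vertex. Therefore
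\begin{align}\label{eq:projection}
\e(g_*\mid x_e,a_i,b_j,Y_e)=q(x_e,a_i,b_j)(Y_e-F_e)/(2m).
\end{align}

Attach $s$ leaves to each vertex of $\gamma$, to get a graph $H$ with $k=2m(s+1)$ edges. Let $w$ be the conditional mean of $w_*$ given the covariates on $H$ and the responses on the leaf edges. The success probability of a leaf edge is a strictly monotone function of the effect at which it is attached. So infinitely many leaves determine that effect, and $w\to w_*$ in $L^2$ as $s\to\infty$, by martingale convergence.

Put $g=wD_\gamma$, a bounded function of the data on $H$. Its conditional mean is zero given the covariates, the effects and the responses off the cycle. For each $e\in\gamma$, regard $\e(g\mid x_e,a_i,b_j,Y_e)$ as a function of one generic cell, and let $\bar g$ be the sum of these $2m$ functions. By~\eqref{eq:projection}, $\bar g\to q\,(Y-F)$ in $L^2$ as $s\to\infty$. We can thus fix $q$ and $s$ so that
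$$\Sigma=\e(\bar g\bar g^\tran)\qquad\text{and}\qquad B=\e\bigl(\bar g\,\tilde x^\tran(Y-F)\bigr)$$
are both as close to $\ci$ as we like.

Let $U$ be $1/N_H$ times the sum of $g$ over all embeddings of $H$ in the design. It is a vector of statistics of order $k$. Its mean stays zero when the intercept and the variance components change. By~\eqref{eq:complete} and the weak law of Appendix~\ref{sec:proof:rate}, the derivative $B_S$ of its mean with respect to $\tilde\beta$ tends to $B$ in probability.

Two embeddings contribute to $\cov(U)$ only if the cycle of each one shares a cell with the other embedding. If their overlap $J$ is more than a single edge, then $N_J/S\to\infty$. So those pairs contribute $o_P(1/S)$ in total. The remaining pairs consist of two copies of $H$ glued along one edge of each cycle. Each way to glue them has expected count $(1+o(1))N_H^2/S$. The weak law applies to the glued graph, because its cores are cycles and the union of the two cycles, and that union has $N_J=d^{4m}/S\to\infty$. The two copies are independent given the covariate, effects and response of the shared cell. Summing over the ways to glue them gives $S\cov(U)\to\Sigma$ in probability.

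The statistic $e_\ell^\tran B_S^{-1}U$ satisfies the constraint in~\eqref{eq:defvk}, and $N/S\to1$ in probability. Therefore $NV_k\le(B^{-1}\Sigma B^{-\tran})_{\ell\ell}+o_P(1)$. The constant on the right is as close to $(\ci^{-1})_{\ell\ell}$ as we like, so the theorem follows from~\eqref{eq:crb}.

\end{document}
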